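\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathcal{K}_1(\mathbb{D})}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diam}{diam}

\title{A Pigeonhole Proof of the Optimal Convergence Rate of\\ Greedy Algorithms for Neural Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Xu proved that the weak orthogonal greedy algorithm minimizes a smooth convex energy over shallow $\mathrm{ReLU}^k$ networks at the optimal rate. Their proof depends on a sharp metric entropy estimate for the convex hull of the dictionary. We give a short, self-contained proof of the full theorem that needs no entropy or width estimate. By the pigeonhole principle, one of any $n$ neurons is close to the span of the others. Removing such neurons one at a time bounds the Gram determinant, and the rate follows from the usual descent inequality. We also recover the sufficient sizes of deterministic and randomized discrete dictionaries, the latter under a restriction that is implicit in the original argument.
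\end{abstract}

\section{Introduction}

Many neural network methods for partial differential equations minimize a convex energy $E$ over networks of a given size. The problem is not convex in the network parameters, but greedy algorithms, which add one neuron at a time, come with convergence guarantees. For a general bounded dictionary, the orthogonal greedy algorithm (OGA) and its weak version (WOGA) approximate functions of finite variation norm at the rate $n^{-1/2}$ \cite{DT,T00}; see \cite{T15} for convex energies. Siegel and Xu \cite{SX22} found that OGA is faster when the convex hull of the dictionary has small entropy, and Li and Siegel \cite{LS} simplified the analysis. Xu and Xu \cite[Theorem 3.1]{XX} then showed that WOGA with $\mathrm{ReLU}^k$ neurons reduces the error in a smooth convex energy on $H^m(\Omega)$ at the rate $n^{-1-(2(k-m)+1)/d}$. They used this theorem to analyze discrete dictionaries.

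The difficult step is to bound the product of the distances from each selected neuron to the span of its predecessors. In \cite{XX} this bound is imported in two parts. The volume comparison \cite[Lemma 2.1]{LS} reduces it to the entropy of the convex hull. That entropy is estimated in \cite{SX24}, using fractional smoothness of the parametrization, piecewise polynomial approximation on the parameter manifold, and Maurey's sampling method. The recent treatment of convex energies by Li and Zhang \cite[Theorem 3.6]{LZ} also passes through entropy. A related line of work bounds such products by Kolmogorov widths \cite{DPW,WSH}, which must then be estimated separately.

In this paper we bound the product directly, using the pigeonhole principle, one linear dependence among polynomials, and the symmetry of the Gram determinant. This replaces both the entropy theorem and the volume comparison. None of the cited results is used in our proofs.

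Section \ref{sec:setting} fixes the setting. Section \ref{sec:greedy} contains the whole proof of the main theorem. Sections \ref{sec:discrete} and \ref{sec:sizes} give the application to discrete dictionaries, and Section \ref{sec:conclusion} concludes.

\section{Neural network optimization}\label{sec:setting}

\subsection{Convex energies}

Let $\Omega\subset\mathbb{R}^d$ be a bounded domain, and let $V=H^m(\Omega)$ have inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider a differentiable energy $E\colon V\to\mathbb{R}$ that is convex and $L$-smooth, so that
\begin{equation}\label{eq:smooth}
0\le E(w)-E(v)-\langle\nabla E(v),w-v\rangle\le \frac L2\|w-v\|^2,\qquad v,w\in V.
\end{equation}
It is $\mu$-strongly convex if the lower bound can be raised to $\frac\mu2\|w-v\|^2$.

\subsection{Shallow neural networks}

Fix an integer $k\ge m\ge0$. Let $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ for $t\le0$. The dictionary is
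\[
\D=\{\pm\sigma_k(\omega\cdot x+b):(\omega,b)\in\Theta\},\qquad \Theta=S^{d-1}\times[c_1,c_2].
\]
It is bounded in $V$, because
\begin{equation}\label{eq:derivative}
\partial^\beta\sigma_k(\omega\cdot x+b)=\frac{k!}{(k-|\beta|)!}\,\omega^\beta\,\sigma_{k-|\beta|}(\omega\cdot x+b),\qquad |\beta|\le k.
\end{equation}
The variation norm $\|f\|_{\K}$ is the infimum of all $c>0$ such that $f/c$ lies in the closed convex hull of $\D$. The space $\K$ consists of those $f$ for which it is finite. A continuous linear functional has the same supremum on $\D$ as on its closed convex hull, and $\D$ is symmetric. Hence
\begin{equation}\label{eq:duality}
|\langle f,r\rangle|\le\|f\|_{\K}\sup_{g\in\D}\langle g,r\rangle,\qquad f\in\K,\ r\in V.
\end{equation}

Throughout, we write
\[
\alpha=\frac{2(k-m)+1}{2d},
\]
and the constants implied by $\lesssim$ depend only on $d,k,m,\Omega,c_1,c_2$.

\section{Weak greedy algorithms}\label{sec:greedy}

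Given parameters $\gamma_\ell\in(0,1]$, WOGA starts from $u_0=0$ and $H_0=\{0\}$. At step $\ell\ge1$ it chooses $g_\ell\in\D$ and then $u_\ell$ so that
\begin{gather}
\langle g_\ell,\nabla E(u_{\ell-1})\rangle\ge\gamma_\ell\sup_{g\in\D}\langle g,\nabla E(u_{\ell-1})\rangle,\label{eq:select}\\
u_\ell\in\operatorname*{arg\,min}_{v\in H_\ell}E(v),\qquad H_\ell=\spn\{g_1,\dots,g_\ell\}.\label{eq:minimize}
\end{gather}

Our analysis rests on two lemmas about arbitrary neurons. The first uses the fact that a suitable combination of nearby neurons vanishes outside a thin slab. This cancellation is known from the approximation of zonoids and of shallow networks \cite{M,S,DNPS}.

\begin{lemma}\label{lem:one}
There is a constant $A\lesssim1$ such that, for all $n\ge1$ and $v_1,\dots,v_n\in\D$, some index $i$ satisfies
\[
\dist\big(v_i,\spn\{v_j:j\ne i\}\big)\le An^{-\alpha}.
\]
\end{lemma}

\begin{proof}
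Signs do not affect the claim, so let $v_i=\sigma_k(t_i)$ with $t_i(x)=\omega_i\cdot x+b_i$. Let $Q=\binom{k+d}{d}$ be the dimension of the space of polynomials of degree at most $k$ on $\mathbb{R}^d$. Since $\D$ is bounded, we may assume $n>Q$.

Put $J=\lfloor(n-1)/Q\rfloor$, so that $JQ<n\le2JQ$. The set $\Theta$ lies in a Lipschitz image of $[0,1]^d$. Subdividing this cube, we cover $\Theta$ by at most $J$ sets of diameter $\lesssim J^{-1/d}$. One of these sets contains $(\omega_i,b_i)$ for $Q+1$ indices, say $i=1,\dots,Q+1$. As $\Omega$ is bounded, there is $0<h\lesssim n^{-1/d}$ with
\[
|t_i-t_1|\le h\quad\text{on }\Omega,\qquad 1\le i\le Q+1.
\]
The $Q+1$ polynomials $t_i^k$ are linearly dependent. Choose coefficients $a_i$ with
\[
\sum_{i=1}^{Q+1}a_it_i^k=0,\qquad\max_i|a_i|=1,\qquad\text{and set}\quad w=\sum_{i=1}^{Q+1}a_iv_i.
\]
Where $t_1>h$, all these $t_i$ are positive, so $w=\sum a_it_i^k=0$. Where $t_1<-h$, they are all negative, so again $w=0$. The remaining slab $\{x\in\Omega:|t_1(x)|\le h\}$ has measure $\lesssim h$, because $|\omega_1|=1$. On it $|t_i|\le2h$, so \eqref{eq:derivative} gives $|\partial^\beta w|\lesssim h^{k-|\beta|}\lesssim h^{k-m}$ for $|\beta|\le m$. Therefore
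\[
\|w\|\lesssim h^{k-m+1/2}\lesssim n^{-\alpha}.
\]
For an index $i$ with $|a_i|=1$, the distance in question is at most $\|w\|$.
\end{proof}

We have no control over the index $i$, but the next proof needs none. The resulting inequality is the one that \cite[Lemma 2]{XX} takes from \cite{LS,SX24}.

\begin{lemma}\label{lem:product}
There is a constant $C\lesssim1$ such that, for all $n\ge1$ and $v_1,\dots,v_n\in\D$,
\begin{equation}\label{eq:product}
\Big(\prod_{\ell=1}^n\dist\big(v_\ell,\spn\{v_1,\dots,v_{\ell-1}\}\big)\Big)^{1/n}\le Cn^{-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
By Gram--Schmidt orthogonalization, the product equals $\sqrt{\det(\langle v_i,v_j\rangle)_{i,j}}$. It is therefore unchanged when the $v_i$ are reordered. Put the element given by Lemma \ref{lem:one} last. The last factor is then at most $An^{-\alpha}$, and the other factors form the same product for the remaining $n-1$ elements. By induction, the product is at most $A^n(n!)^{-\alpha}$. Since $n!\ge(n/\mathrm{e})^n$, we can take $C=\mathrm{e}^\alpha A$.
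\end{proof}

We can now prove the main theorem. The remaining descent argument is the standard one from \cite{SX22,LS,XX}; see also \cite[Lemma 3.5]{LZ}.

\begin{theorem}[{Xu and Xu \cite[Theorem 3.1]{XX}}]\label{thm:main}
Let $E$ be convex and $L$-smooth on $H^m(\Omega)$, with a minimizer $u\in\K$. Let $C$ be any constant for which Lemma \ref{lem:product} holds, and put $\bar\gamma_n=(\gamma_1\cdots\gamma_n)^{1/n}$. For every $n\ge1$, the WOGA iterates satisfy
\begin{equation}\label{eq:energy}
E(u_n)-E(u)\le\frac{2LC^2}{\bar\gamma_n^2}\,\|u\|_{\K}^2\,n^{-1-\frac{2(k-m)+1}{d}}.
\end{equation}
If $E$ is also $\mu$-strongly convex, then
\begin{equation}\label{eq:norm}
\|u-u_n\|\le\frac{2C}{\bar\gamma_n}\sqrt{\frac L\mu}\,\|u\|_{\K}\,n^{-\frac12-\frac{2(k-m)+1}{2d}}.
\end{equation}
For constant parameters $\gamma_\ell=\gamma$, both bounds hold with $\bar\gamma_n=\gamma$.
\end{theorem}

\begin{proof}
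Write $B=\|u\|_{\K}$ and
\[
e_\ell=E(u_\ell)-E(u),\quad r_\ell=\nabla E(u_{\ell-1}),\quad M_\ell=\sup_{g\in\D}\langle g,r_\ell\rangle,\quad\delta_\ell=\dist(g_\ell,H_{\ell-1}).
\]
By \eqref{eq:minimize}, the $e_\ell$ are nonincreasing and $r_\ell\perp H_{\ell-1}$. Convexity and \eqref{eq:duality} give
\begin{equation}\label{eq:gap}
e_{\ell-1}\le\langle r_\ell,u_{\ell-1}-u\rangle=-\langle r_\ell,u\rangle\le BM_\ell.
\end{equation}
Let $\bar g_\ell$ be the component of $g_\ell$ orthogonal to $H_{\ell-1}$. For every real $t$ we have $u_{\ell-1}-t\bar g_\ell\in H_\ell$, so \eqref{eq:minimize} and \eqref{eq:smooth} yield $e_\ell\le e_{\ell-1}-t\langle g_\ell,r_\ell\rangle+\frac L2t^2\delta_\ell^2$. Optimizing over $t$ gives
\begin{equation}\label{eq:descent}
\langle g_\ell,r_\ell\rangle^2\le2L\delta_\ell^2(e_{\ell-1}-e_\ell).
\end{equation}

We may assume $e_n>0$. By \eqref{eq:select} and \eqref{eq:gap}, we have $\gamma_\ell^2e_\ell e_{\ell-1}\le\gamma_\ell^2e_{\ell-1}^2\le B^2\langle g_\ell,r_\ell\rangle^2$. Inserting \eqref{eq:descent} and dividing by $e_\ell e_{\ell-1}$, we obtain
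\begin{equation}\label{eq:step}
\gamma_\ell^2\le2LB^2\delta_\ell^2\Big(\frac1{e_\ell}-\frac1{e_{\ell-1}}\Big),\qquad1\le\ell\le n.
\end{equation}
The $n$ differences in parentheses are nonnegative and sum to at most $1/e_n$, so their geometric mean is at most $1/(ne_n)$. Taking geometric means in \eqref{eq:step} and using Lemma \ref{lem:product}, we find
\[
\bar\gamma_n^2\le2LB^2\cdot C^2n^{-2\alpha}\cdot\frac1{ne_n},
\]
which is \eqref{eq:energy}. Finally, since $\nabla E(u)=0$, strong convexity gives $\frac\mu2\|u-u_n\|^2\le e_n$, and \eqref{eq:norm} follows.
\end{proof}

\begin{remark}
The dependence of $C$ on $\Omega$ and the bias range is left implicit in \cite{XX}. It cannot be avoided, since \eqref{eq:product} with $n=1$ says that $C\ge\sup_{g\in\D}\|g\|$.
\end{remark}

\begin{remark}
The product in \eqref{eq:product} is read as a volume in \cite{LS}, and the device of bounding a determinant by combining rows at nearby nodes goes back at least to Fredholm \cite{F}. What appears to be new here is the combination of Lemma \ref{lem:one} with reordering. To approximate a \emph{prescribed} neuron by its neighbors with bounded coefficients, one needs well-placed neighbors, and a greedy algorithm need not supply them. We instead let the largest coefficient of a linear dependence decide which neuron is approximated, so no condition on their positions arises.
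\end{remark}

\section{Discretized dictionaries}\label{sec:discrete}

We turn to the setting of \cite[Sections 4 and 5]{XX}, where $m=0$, $k\ge1$ and $d\ge2$. Let $\mathcal S$ be the hyperspherical coordinate map, and define
\[
R=[0,\pi]^{d-2}\times[0,2\pi)\times[c_1,c_2],\qquad\mathcal P(\phi,b)=\sigma_k(\mathcal S(\phi)\cdot x+b).
\]
Then $\D=\pm\mathcal P(R)$ is compact in $L^2(\Omega)$, and $\mathcal P$ is Lipschitz with some constant $\Lambda$.

Discrete OGA keeps \eqref{eq:minimize}, but chooses $g_\ell$ to maximize $\langle g,\nabla E(u_{\ell-1})\rangle$ over $g\in\pm\mathcal P(G_\ell)$, where $G_\ell\subset R$ consists of $N$ points.
\begin{itemize}
\item In the \emph{deterministic} version, $G_\ell$ is the set of cell centers of a fixed rectangular grid. The cell diagonal is written as $\delta\sqrt d\,(|R|/N)^{1/d}$, which defines the shape factor $\delta$.
\item In the \emph{randomized} version, $G_\ell$ consists of $N$ independent uniform samples from $R$, drawn afresh at each step.
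\end{itemize}

\section{Analysis of dictionary sizes}\label{sec:sizes}

We keep the notation of the proof of Theorem \ref{thm:main}. Inequalities \eqref{eq:gap} and \eqref{eq:descent} remain valid, because they do not use the selection rule. Call step $\ell$ \emph{$\rho$-accurate} if
\[
\langle g_\ell,r_\ell\rangle\ge M_\ell-\rho\|r_\ell\|.
\]
By the Cauchy--Schwarz inequality, a step is $\Lambda\epsilon$-accurate whenever $G_\ell$ has a point within distance $\epsilon$ of a maximizer $\theta^*\in R$ of $|\langle\mathcal P(\theta),r_\ell\rangle|$.

\begin{lemma}\label{lem:accurate}
If $j\ge1$ of the first $n$ steps are $\rho$-accurate, then $e_n\le2LB^2\big(C^2j^{-1-2\alpha}+\rho^2/4\big)$.
\end{lemma}

\begin{proof}
For $z=u+r_\ell/L$, the two sides of \eqref{eq:smooth} give
\[
E(u_{\ell-1})+\langle r_\ell,z-u_{\ell-1}\rangle\le E(z)\le E(u)+\frac{\|r_\ell\|^2}{2L}.
\]
This sharpens \eqref{eq:gap} to $e_{\ell-1}+\|r_\ell\|^2/(2L)\le BM_\ell$. Put $\tau=LB^2\rho^2/2$. At an accurate step,
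\[
B\langle g_\ell,r_\ell\rangle\ge e_{\ell-1}+\frac{\|r_\ell\|^2}{2L}-B\rho\|r_\ell\|\ge e_{\ell-1}-\tau.
\]
We may assume $e_n>\tau$. As in the derivation of \eqref{eq:step}, every accurate step $\ell\le n$ then satisfies
\[
1\le2LB^2\delta_\ell^2\Big(\frac1{e_\ell-\tau}-\frac1{e_{\ell-1}-\tau}\Big).
\]
The differences in parentheses are nonnegative for all $\ell\le n$, so their sum over the accurate steps is at most $1/(e_n-\tau)$. Also, $\delta_\ell$ is at most the distance from $g_\ell$ to the span of the neurons chosen at earlier accurate steps. Taking geometric means and applying Lemma \ref{lem:product} to these $j$ neurons gives $e_n-\tau\le2LB^2C^2j^{-1-2\alpha}$.
\end{proof}

Let $V_d$ be the volume of the unit ball in $\mathbb{R}^d$, and set
\[
\kappa=\frac{|R|}{V_d(\diam R)^d}\in(0,1],\qquad n_0=2^{4/\kappa}.
\]

\begin{theorem}\label{thm:sizes}
Let $E$ be $\mu$-strongly convex and $L$-smooth on $L^2(\Omega)$, with minimizer $u\in\K$. For $n\ge1$, $\gamma,\eta\in(0,1)$ and $K\ge C$, put
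\[
\epsilon=\frac{1-\gamma}{\gamma}\,\frac{2K}{\Lambda}\sqrt{\frac\mu L}\;n^{-\frac12-\alpha},\qquad p=\frac{V_d\epsilon^d}{|R|}.
\]
Then the estimate
\begin{equation}\label{eq:discrete}
\|u-u_n\|\le\frac{2K}{\gamma}\sqrt{\frac L\mu}\,\|u\|_{\K}\,n^{-\frac12-\frac{2k+1}{2d}}
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(a)] For the deterministic version, if $N\ge|R|\big(\delta\sqrt d/(2\epsilon)\big)^d$.
\item[(b)] For the randomized version, with probability at least $1-\eta$, if $K\ge n_0^{1/2+\alpha}C$, $p\le1$ and $N\ge\big(\frac1p-\frac12\big)\log\frac n\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\rho=\Lambda\epsilon$. Suppose that the number $j$ of accurate steps satisfies $Cj^{-1/2-\alpha}\le Kn^{-1/2-\alpha}$. Since $\mu\le L$ and $\gamma^2+(1-\gamma)^2\le1$, Lemma \ref{lem:accurate} gives $e_n\le2LB^2K^2\gamma^{-2}n^{-1-2\alpha}$. By strong convexity, this implies \eqref{eq:discrete}.

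(a) The cell diagonal is at most $2\epsilon$, so $j=n$.

(b) If $n<n_0$, then \eqref{eq:discrete} follows from $e_n\le e_0\le\frac L2\|u\|^2\le\frac L2C^2B^2$ and the choice of $K$. Let $n\ge n_0$. As $n_0\ge2$, it suffices to show that $j\ge n/2$ with probability at least $1-\eta$.

The number $s=\epsilon/\diam R$ satisfies $s^d=\kappa p\le1$. By convexity, the set $\theta^*+s(R-\theta^*)$ lies in $R$. It is within distance $\epsilon$ of $\theta^*$ and has volume $\kappa p|R|$. Moreover, $pN\ge\frac12\log(n/\eta)$. Thus, conditionally on the earlier steps, a step fails to be accurate with probability at most $\exp(-\kappa pN)\le(\eta/n)^{\kappa/2}$. By a union bound over subsets of steps, the probability of at least $n/2$ failures is at most
\[
2^n(\eta/n)^{\kappa n/4}=\big(2n^{-\kappa/4}\big)^n\eta^{\kappa n/4}\le\eta,
\]
where we used $n\ge2^{4/\kappa}\ge4/\kappa$.
\end{proof}

\begin{remark}
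Lemma \ref{lem:product} also holds with $K$ in place of $C$. Hence (a) is \cite[Theorem 5.1]{XX}, and (b) is \cite[Theorem 5.2]{XX} for $p\le1$ and a sufficiently large value of the unspecified constant. The proof in \cite{XX} treats $p$ as the probability of hitting the $\epsilon$-ball about $\theta^*$. This presupposes that the ball lies in $R$, and in particular that $p\le1$. Our larger $K$ accounts for balls that leave $R$. Alternatively, for $p\le 1$ one may keep $K=C$ and take $N\ge(\kappa p)^{-1}\log(n/\eta)$, since all $n$ steps are then accurate with probability at least $1-\eta$.
\end{remark}

\begin{remark}
Some restriction on $p$ is necessary. Take $k=1$, $c_1<-\sup_\Omega|x|$, $u=\sigma_1(x_1+c_2)$ and $E(v)=\frac12\|v-u\|^2$. For each $n$, choose $\gamma$ so that $p=2$. The condition on $N$ then holds for every $\eta$, so \eqref{eq:discrete} would give $\|u-u_n\|\le2Kn^{-1/2-\alpha}+\Lambda\epsilon$ almost surely. With positive probability, however, all sampled neurons vanish on $\Omega$, and then $u_n=0$. Letting $n\to\infty$ would give $\|u\|\le\Lambda\epsilon$. This fails for large $c_2$, because $\|u\|$ grows like $c_2$ while $\Lambda\epsilon=O(c_2^{1/d})$.
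\end{remark}

\section{Conclusion}\label{sec:conclusion}

The optimal rate of WOGA for shallow $\mathrm{ReLU}^k$ networks follows from one elementary property of the dictionary: among any $n$ neurons, one lies within $O(n^{-\alpha})$ of the span of the rest. This gives the theorem of Xu and Xu for all $k\ge m$ and all weakness parameters, and it also yields sufficient sizes for discrete dictionaries. The same proof gives the energy rate $n^{-1-2\alpha}$ for any symmetric dictionary in a Hilbert space that has this property.

\end{document}
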